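\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Converse for Oblivious Transfer over Noisy Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Converse for Broadcast Oblivious Transfer}
\institute{}
\maketitle

\begin{abstract}
Aghaee, Deppe and Boche state an outer bound, consisting of eight
inequalities, for oblivious transfer over a two-receiver discrete memoryless
broadcast channel with honest-but-curious parties who may collude. We give a
short proof built on a single chain of inequalities. It couples the receivers
with twins who made the opposite choices, and it replaces the usual inductions
over the protocol by one likelihood ratio. Six of the inequalities are proved
for all channels and protocols. The other two, $R_i\le\max I(X;Y_i)$, are proved
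when the two public sessions are separate, as the original derivation assumes,
and also when the outputs are independent given the input. We show that these
two are false in general. For two independent erasure channels and
non-colluding honest-but-curious parties, the same chain and a standard protocol
show that the capacity region is the rectangle $R_i\le\min\{p_i,1-p_i\}$. This
corrects the region stated by those authors.
\keywords{Oblivious transfer \and Broadcast channel \and Converse \and Coupling}
\end{abstract}

\section{Introduction}
A broadcast channel gives several receivers noisy copies of one transmission,
and this noise is a cryptographic resource. In particular, it allows oblivious
transfer (OT) without computational assumptions~\cite{CK}. In OT, a sender
(Alice) has two strings and a receiver (Bob) picks one. Bob must learn that
string only, and Alice must not learn which one he picked.

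Aghaee, Deppe and Boche~\cite{ADB} consider two simultaneous transfers, of rates
$R_1$ and $R_2$, over a discrete memoryless broadcast channel (DM-BC)
$W(y_1,y_2|x)$. Their main converse \cite[Theorem~2]{ADB} concerns
honest-but-curious parties who may collude. With $\ol i$ denoting the receiver
other than $i$, it reads
\begin{align}
R_i&\le\min\Big\{\max_{P_X}I(X;Y_i|Y_{\ol i}),\ \max_{P_X}H(X|Y_1,Y_2)\Big\},
\quad i=1,2,\label{eq:adb1}\\
R_1+R_2&\le\min\Big\{\max_{P_X}I(X;Y_1,Y_2),\ \max_{P_X}H(X|Y_1,Y_2)\Big\},
\label{eq:adb2}\\
R_i&\le\max_{P_X}I(X;Y_i),\quad i=1,2.\label{eq:adb3}
\end{align}

We obtain these bounds as special cases of one inequality, whose proof consists
of two short lemmas and a five-line computation. Bounds \eqref{eq:adb1} and
\eqref{eq:adb2} follow for every channel and protocol. The derivation of
\eqref{eq:adb3} in \cite{ADB} treats Alice's two public sessions as separate,
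although the definition of a protocol given there does not require this. We
prove \eqref{eq:adb3} for separate sessions, and for arbitrary protocols if
$Y_1$ and $Y_2$ are independent given $X$. Some such hypothesis is necessary: we
exhibit a channel with $I(X;Y_1)=I(X;Y_2)=0$ on which $(\frac14,\frac14)$ is
achievable.

The other principal statement of that paper, \cite[Theorem~3]{ADB}, is a
capacity region for two independent erasure channels without collusion. It is
incorrect as stated, and we determine the correct region.

Section~\ref{sec:mot} explains the idea of the proof and Section~\ref{sec:pre}
lists the standard facts it uses. Section~\ref{sec:rel} compares it with earlier
arguments. Sections~\ref{sec:sys} and~\ref{sec:main} contain the model and the
results, and Section~\ref{sec:con} concludes. The proofs are in the appendix.

\section{Motivation}\label{sec:mot}
Suppose first that there is one receiver. Alice cannot tell which string Bob
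chose, so her view is equally well explained by a second Bob who chose the other
one. Call him the \emph{twin}. The twin decodes exactly the string of which Bob
must remain ignorant. If the strings have $k$ bits, the twin therefore knows
about $k$ bits of Alice's data that Bob does not.

This advantage is limited in two ways. The twin shares the public transcript
with Bob, so his advantage is at most what the channel delivered to him,
$nI(X;Y)$. He also learns nothing about Alice beyond the transcript and the
channel inputs, so his advantage is at most what the channel withheld from Bob,
$nH(X|Y)$. One computation gives both limits. On a broadcast channel we apply it
to a set of receivers and place the remaining receivers on Alice's side.

We construct the twin so that, jointly with Alice, he has \emph{exactly} the
distribution of Bob. Bounds for Bob then hold for the twin with no error term,
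and we never compare the entropies of two nearby distributions.

\section{Preliminaries}\label{sec:pre}
\subsection*{1. Notation}
Logarithms are to base two and $[m]=\{1,\dots,m\}$. For $S\subseteq[m]$ we write
$\ol S=[m]\setminus S$ and $Y_S=(Y_i)_{i\in S}$; an empty tuple is a constant.
For a vector $Z$ of bits, $\ol Z$ is its bitwise complement. The restriction of
$X^n=(X_1,\dots,X_n)$ to the positions in $J$ is $X|_J$. The statistical
distance is $\|P-Q\|=\frac12\sum_a|P(a)-Q(a)|$.

\subsection*{2. Standard Facts}
Besides the chain rule, the converse uses four textbook facts \cite{CT,LP}.
\begin{itemize}
\item \emph{Gibbs:} $D(P\|Q)=\mathbb E_P\log(P/Q)\ge0$ if $Q$ has total mass at
most one.
\item \emph{Fano:} if a $k$-bit string $K$ can be computed from $V$ with error
probability at most $\delta$, then $H(K|V)\le1+\delta k$.
\item \emph{Pinsker:} $\|P_{AB}-P_AP_B\|\le\sqrt{I(A;B)/2}$.
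\item \emph{Maximal coupling:} given $A\sim P$ and a distribution $Q$, one can
generate $A'\sim Q$ from $A$ and fresh randomness so that
$\Pr[A'\ne A]=\|P-Q\|$.
\end{itemize}

\section{Related Work}\label{sec:rel}
OT capacity was defined by Nascimento and Winter~\cite{NW}. For one receiver,
Ahlswede and Csisz\'ar~\cite{AC} proved
\[
C_{\mathrm{OT}}\le\max_{P_X}\min\{I(X;Y),H(X|Y)\}
\]
and showed that equality holds for the erasure channel. Mishra, Dey, Prabhakaran
and Diggavi~\cite{MDPD} extended their converse to wiretapped channels. They also
formulated the colluding two-receiver problem and gave its outer bound for
independent erasure channels. The proof in \cite[Appendix~B]{ADB} follows the
same route, which rests on three results:
\begin{itemize}
\item the secret-key converse for channels with public discussion
\cite{Maurer,AC93}, proved by induction over messages and channel uses;
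\item conditional independence of the views given the channel inputs and the
transcript, proved by a second induction;
\item a continuity estimate for conditional entropy \cite[Lemma~3]{AC}, used to
pass from one value of the choice bit to the other.
\end{itemize}
The mutual information bounds and the entropy bounds are then derived
separately. In our proof, one likelihood ratio (Lemma~\ref{lem:cut}) replaces
the first two results, a coupling (Lemma~\ref{lem:twin}) removes the need for the
third, and there is a single derivation.

The ingredients have precedents. Tyagi and Watanabe~\cite{TW} resample the
receiver's observation under the opposite choice in one of their two reductions
from key agreement to OT in the source model; they then invoke a secret-key
converse. Our twin is an exactly coupled form of that idea and serves for both
types of bound. Hayashi, Tyagi and Watanabe~\cite{HTW} compare a wiretap channel
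with one in which the receiver's output is generated from the eavesdropper's,
using an induction and active hypothesis testing. We use their substitution, but
need only an expectation and the rectangle property of protocols~\cite{KN}.
Interpolation between the two types of bound is due to Rao and
Prabhakaran~\cite{RP}, who proved the stronger one-receiver result
\[
C_{\mathrm{OT}}\le\max_{P_X}\ \min_{G-X-Y}\big[I(X;Y|G)+I(X;G|Y)\big].
\]
Their proof follows a monotone through the protocol and establishes its
continuity, its concavity and its value on ideal OT. Our
Proposition~\ref{prop:one} is a broadcast version with deterministic $G$, proved
without a monotone. Related converses appear in \cite{WoW,WiW} for correlated
randomness and in \cite{SC} for $K$-out-of-$N$ OT. None of these results is
assumed below.

\section{System Model}\label{sec:sys}
\subsection{OT over a DM-BC}
We use the model of \cite[Definition~3]{ADB}, written for $m$ receivers so that
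it covers both $m=1$ and $m=2$. The channel $W(y_1,\dots,y_m|x)$ has finite
alphabets. For each $i\in[m]$, Alice has uniform strings
$M_{i0},M_{i1}\in\{0,1\}^{k_i}$ and Bob-$i$ has a uniform bit $Z_i$. The parties
have private randomness $R_A,R_{B_1},\dots,R_{B_m}$. All these variables are
independent.\footnote{We write all variables as discrete. For continuous private
randomness, read the probabilities in Lemma~\ref{lem:cut} as densities with
respect to its distribution.}

Alice uses the channel $n$ times. Before, between and after these uses, the
parties exchange finitely many public messages, with the transcript so far
determining who acts next. Each message or channel input is a function of what
its sender has seen. With $\bC$ the whole transcript, the final views are
\[
U=\big((M_{i0},M_{i1})_{i\in[m]},R_A,X^n,\bC\big),\qquad
V_i=(Z_i,R_{B_i},Y_i^n,\bC).
\]
Bob-$i$ computes an estimate $\hat M_i$ from $V_i$. We abbreviate $V=V_{[m]}$.

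To a protocol we attach single-letter variables $X$ and $Y=(Y_1,\dots,Y_m)$: the
channel input and outputs at an independent, uniformly random time in $[n]$.
Their distribution is $P_XW$, where $P_X=\frac1n\sum_lP_{X_l}$.

\subsection{Collusion Scenarios}
\begin{definition}\label{def:sec}
A protocol is \emph{$\eps$-secure} if
\begin{align}
\Pr[\hat M_i\ne M_{iZ_i}\text{ for some }i]&\le\eps,\label{eq:cor}\\
I\big((M_{i\ol Z_i})_{i\in[m]};V\big)&\le\eps,\label{eq:alice}\\
I(Z_S;U,V_{\ol S})&\le\eps\quad\text{for all nonempty }S\subseteq[m].
\label{eq:bob}
\end{align}
\end{definition}

Let $m=2$, and consider sequences of protocols with $k_i/n\to R_i$ and
$\eps\to0$. The pair $(R_1,R_2)$ is \emph{achievable with colluding parties} if
some such sequence satisfies \eqref{eq:cor}--\eqref{eq:bob} and
\begin{equation}\label{eq:extra}
I(M_{i0},M_{i1},Z_i,M_{\ol i\,\ol Z_{\ol i}};V_{\ol i})\le\eps,\qquad i=1,2.
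\end{equation}
These are conditions (12)--(16) of \cite{ADB}. Our converse does not use
\eqref{eq:extra}. The pair is \emph{achievable with non-colluding parties} if
some such sequence satisfies \eqref{eq:cor} and
\begin{equation}\label{eq:nc}
I(M_{i\ol Z_i};V_i)\le\eps\quad(i=1,2),\qquad I(Z_1,Z_2;U)\le\eps.
\end{equation}
These are conditions (9)--(11) of \cite{ADB}.

\begin{definition}\label{def:sep}
Write $\bC=(\bC_1,\bC_2)$, where $\bC_i$ is the conversation between Alice and
Bob-$i$. A protocol has \emph{separate sessions} if, for each $i$, Alice and
Bob-$i$ produce the channel inputs, $\bC_i$ and $\hat M_i$ without reading
$\bC_{\ol i}$.
\end{definition}

\begin{remark}
The security conditions of \cite{ADB} list only $\bC_i$ in $V_i$. This makes no
difference to \eqref{eq:alice} and \eqref{eq:bob}, since $U$ and $(V_1,V_2)$ each
contain all of $\bC$ under either convention.
\end{remark}

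\section{Main Results}\label{sec:main}
All our converse statements come from the following inequality.

\begin{proposition}\label{prop:one}
Consider an $\eps$-secure protocol and a nonempty set $S\subseteq[m]$. For every
function $G=g(X,Y_{\ol S})$,
\[
\big(1-\eps-\sqrt{2\eps}\big)\sum_{i\in S}k_i
\le n\big[I(X,Y_{\ol S};Y_S|G)+H(G|Y)\big]+|S|+1+\eps .
\]
\end{proposition}
\begin{proof}
See \ref{app:one}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $(R_1,R_2)$ be achievable over a DM-BC with honest-but-curious colluding
parties. Then there is an input distribution $P_X$ such that
\begin{align*}
R_i&\le I(X;Y_i|Y_{\ol i}),\qquad i=1,2,\\
R_1+R_2&\le\min\{I(X;Y_1,Y_2),\ H(X|Y_1,Y_2)\}.
\end{align*}
In particular, \eqref{eq:adb1} and \eqref{eq:adb2} hold. If the protocols have
separate sessions, or if $W(y_1,y_2|x)=W_1(y_1|x)W_2(y_2|x)$, then also
$R_i\le I(X;Y_i)$ for the same $P_X$, and so \eqref{eq:adb3} holds.
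\end{theorem}
\begin{proof}
Divide Proposition~\ref{prop:one} by $n$ and let $n\to\infty$ along a
subsequence on which $P_X$ converges. Three choices of $S$ and $G$ give
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
S=\{i\},&G=Y_{\ol i}:&R_i\le I(X;Y_i|Y_{\ol i}),\\[2pt]
S=\{1,2\},&G\text{ constant}:&R_1+R_2\le I(X;Y_1,Y_2),\\[2pt]
S=\{1,2\},&G=X:&R_1+R_2\le H(X|Y_1,Y_2).
\end{array}
\]
The last line also bounds each $R_i$.

If the sessions are separate, delete Bob-$\ol i$ and $\bC_{\ol i}$, and count his
two strings as part of Alice's randomness. The views only shrink, so what remains
is an $\eps$-secure one-receiver protocol with the same $P_X$.
Proposition~\ref{prop:one} with $m=1$ and constant $G$ gives $R_i\le I(X;Y_i)$.
If instead $W=W_1W_2$, then
$I(X;Y_i|Y_{\ol i})=H(Y_i|Y_{\ol i})-H(Y_i|X)\le I(X;Y_i)$. \qed
\end{proof}

The rest of this section corrects statements of \cite{ADB} and is not needed for
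Theorem~\ref{thm:main}. We use the standard protocol for one binary erasure
channel, BEC$(p)$, from \cite{AC}, in the form described in \cite{MDPD}.

\medskip
\noindent\begin{minipage}{\linewidth}
\hrule\smallskip
\textbf{Protocol 1} OT of $k$-bit strings $M_0,M_1$ over BEC$(p)$, with choice
bit $Z$.
\smallskip\hrule
\begin{enumerate}
\item Alice sends $n$ independent uniform bits $X^n$.
\item Bob draws a uniform $k$-subset $J_Z$ of the unerased positions and a
uniform $k$-subset $J_{\ol Z}$ of the erased ones, and announces $(J_0,J_1)$. If
there are too few positions, he announces failure and the protocol stops.
\item Alice publishes $M_0\oplus X|_{J_0}$ and $M_1\oplus X|_{J_1}$. Bob uses
$X|_{J_Z}$ to recover $M_Z$.
\end{enumerate}
\hrule
\end{minipage}
\medskip

\begin{lemma}\label{lem:bec}
Protocol~1 attains every rate $R\le\min\{p,1-p\}$ with vanishing error
probability. Moreover, (i) $Z$ is independent of Alice's view, (ii) $M_{\ol Z}$
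is independent of Bob's view, and (iii) $(M_0,M_1,Z)$ is independent of the
transcript.
\end{lemma}
\begin{proof}
See \ref{app:bec}.
\end{proof}

\begin{proposition}\label{prop:ex}
There is a DM-BC with binary input and ternary outputs such that
$I(X;Y_1)=I(X;Y_2)=0$ for every $P_X$, while $(\frac14,\frac14)$ is achievable
with colluding parties. Hence \eqref{eq:adb3} is false if neither the channel nor
the protocol is restricted.
\end{proposition}
\begin{proof}
See \ref{app:ex}.
\end{proof}

\begin{theorem}\label{thm:bec}
Let the DM-BC consist of independent channels \textup{BEC}$(p_1)$ and
\textup{BEC}$(p_2)$. A nonnegative pair $(R_1,R_2)$ is achievable with
honest-but-curious non-colluding parties if and only if
\[
R_1\le\min\{p_1,1-p_1\}\quad\text{and}\quad R_2\le\min\{p_2,1-p_2\}.
\]
\end{theorem}
\begin{proof}
See \ref{app:rect}.
\end{proof}

\begin{remark}
The region stated in \cite[Theorem~3]{ADB} is $R_i\le1-p_i$,
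$R_1+R_2\le1-p_1p_2$. For $p_1<\frac12$ it contains pairs with $R_1>p_1$, which
are not achievable. For $p_1=p_2=\frac12$ it omits the achievable pair
$(\frac12,\frac12)$, which also violates the sum bound of
\cite[Theorem~1]{ADB}. No sum constraint arises because \eqref{eq:nc} does not
hide one receiver's strings from the other, so both links may use the same
channel inputs as pads.
\end{remark}

\section{Conclusion}\label{sec:con}
One coupling and one likelihood ratio give the outer bounds \eqref{eq:adb1} and
\eqref{eq:adb2} for honest-but-curious colluding parties on every DM-BC. They
give \eqref{eq:adb3} for separate sessions or conditionally independent outputs;
in general that bound fails, because one receiver can help the other in public.
The same argument supplies the converse for independent erasure channels without
collusion. We do not determine the capacity region with collusion.

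\section*{Appendix}
\appendix
\renewcommand{\thesection}{Appendix~\Alph{section}}
\renewcommand{\theHsection}{appendix.\Alph{section}}

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}
Let $\Omega=(U,V_{\ol S})$ be the joint view of all parties outside $S$. Put
$Z=Z_S$, $G_l=g(X_l,Y_{\ol S,l})$ and $T=(\bC,G^n)$. Note that $T$ is a function
of $\Omega$.

\begin{lemma}[The twins]\label{lem:twin}
There is a tuple of views $V'$, with choice bits $Z'$, such that $(\Omega,V')$
has the same distribution as $(\Omega,V_S)$, and
\[
\Pr[Z'\ne\ol Z]\le\sqrt{2\eps},\qquad I(V_S;V'|\Omega)\le|S|.
\]
\end{lemma}
\begin{proof}
Since $Z$ is uniform, \eqref{eq:bob} and Pinsker's inequality place both
$P_{\Omega Z}$ and $P_{\Omega\ol Z}$ within $\sqrt{\eps/2}$ of $P_\Omega P_Z$,
and hence within $\sqrt{2\eps}$ of each other. Maximal coupling, applied to
$\ol Z$ for each value of $\Omega$, gives $Z'$ with $P_{\Omega Z'}=P_{\Omega Z}$
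and $\Pr[Z'\ne\ol Z]\le\sqrt{2\eps}$. Draw $V'$ from
$P_{V_S|\Omega Z}(\cdot|\Omega,Z')$ with fresh randomness. Then
$P_{\Omega V'}=P_{\Omega V_S}$. As $V_S-(\Omega,Z')-V'$ is a Markov chain,
$I(V_S;V'|\Omega)\le H(Z')=|S|$. \qed
\end{proof}

\begin{lemma}[Replacing the channel]\label{lem:cut}
Every protocol satisfies
\[
I(\Omega;V_S|T)\le nI(X,Y_{\ol S};Y_S|G).
\]
\end{lemma}
\begin{proof}
Views $u,v_1,\dots,v_m$ with a common transcript occur with probability
\begin{equation}\label{eq:prod}
P(u,v_1,\dots,v_m)=f_0(u)\prod_{i=1}^mf_i(v_i)\prod_{l=1}^n
W(y_{1,l},\dots,y_{m,l}|x_l).
\end{equation}
Here each $f_j$ is the probability of that party's input and randomness, times
the indicator that its transmissions, as recorded in its view, obey the protocol.
These factors do not depend on the channel. Let $Q$ be given by \eqref{eq:prod}
with $W$ replaced by the channel
\[
W'(y|x)=W(y_{\ol S}|x)\,P_{Y_S|G}\big(y_S\,\big|\,g(x,y_{\ol S})\big),
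\]
where $P_{Y_S|G}$ is arbitrary at values of $G$ of probability zero. Then $Q$
describes the terminating runs of the same protocol over $W'$, so its mass is at
most one. The factors $f_j$ cancel in $P/Q$, which gives
\[
D(P\|Q)=n\,\mathbb E\log\frac{W(Y|X)}{W'(Y|X)}=nI(X,Y_{\ol S};Y_S|G).
\]
Every factor of $Q$ is a function of $\omega$ or a function of $(v_S,t)$. Hence
$Q(\omega,v_S)=Q(\omega)Q(v_S|t)$, and
\[
D(P\|Q)=I(\Omega;V_S|T)+\mathbb E_P\log\frac{P(\Omega)}{Q(\Omega)}
+\mathbb E_P\log\frac{P(V_S|T)}{Q(V_S|T)}.
\]
The last two terms are nonnegative by Gibbs' inequality. \qed
\end{proof}

Now let $K=(M_{i\ol Z_i})_{i\in S}$ collect the unchosen strings. It is uniform on
$k=\sum_{i\in S}k_i$ bits, so $H(K|V)\ge k-\eps$ by \eqref{eq:alice}. Alice's
strings are part of $\Omega$, and $P_{\Omega V'}=P_{\Omega V_S}$. By
\eqref{eq:cor}, the receivers' decoders applied to $V'$ therefore return
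$(M_{iZ'_i})_{i\in S}$ with error probability at most $\eps$. Thus they return
$K$ with error probability at most $\delta=\eps+\sqrt{2\eps}$, and
\begin{align*}
(1-\delta)k-1-\eps
&\overset{(a)}{\le}I(K;V'|V)\\
&\overset{(b)}{\le}H(G^n|V)+I(K;V'|V,G^n)\\
&\overset{(c)}{\le}H(G^n|Y^n)+I(\Omega,V_S;V'|T)\\
&\overset{(d)}{=}H(G^n|Y^n)+I(\Omega;V_S|T)+I(V_S;V'|\Omega)\\
&\overset{(e)}{\le}nH(G|Y)+nI(X,Y_{\ol S};Y_S|G)+|S|.
\end{align*}
The reasons are:
\begin{itemize}
\item $(a)$ combines $H(K|V)\ge k-\eps$ with Fano's bound
$H(K|V,V')\le1+\delta k$.
\item $(b)$ is the chain rule for $I(G^n,K;V'|V)$.
\item $(c)$ holds because $V$ contains $Y^n$ and $\bC$, and $(K,V)$ is a function
of $(\Omega,V_S)$.
\item $(d)$ is the chain rule, with $I(\Omega;V'|T)=I(\Omega;V_S|T)$ because
$P_{\Omega V'}=P_{\Omega V_S}$ and $T$ is a function of $\Omega$.
\item $(e)$ uses $H(G^n|Y^n)\le\sum_lH(G_l|Y_{[m],l})\le nH(G|Y)$ and the two
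lemmas. \qed
\end{itemize}

\section{Proof of Lemma~\ref{lem:bec}}\label{app:bec}
Take $k=\max\{0,\lfloor nR-n^{2/3}\rfloor\}$. By Chebyshev's inequality the
probability of failure vanishes, and otherwise Bob decodes correctly.

The pair consisting of $Z$ and Bob's announcement is a function of $Z$, his
randomness and the erasure pattern, so it is independent of $(M_0,M_1,X^n)$.
Failure does not depend on $Z$. In its absence, $(J_0,J_1)$ is a uniform pair of
disjoint $k$-sets for either value of $Z$, by symmetry of the positions. Hence
the announcement, $Z$, $(M_0,M_1)$ and $X^n$ are mutually independent.

This gives (i), since Alice's view is a function of the announcement and
$(M_0,M_1,X^n)$. It gives (iii), since the two pads are disjoint parts of $X^n$.
Finally, the pad $X|_{J_{\ol Z}}$ is erased, so it is uniform given
$(M_0,M_1,Z,Y^n)$ and Bob's randomness. This gives (ii). \qed

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}
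Let $E\in\mathbb Z_3$ be the output of BEC$(\frac12)$ on input $X$, with $2$
standing for an erasure. Let $Y_1$ be uniform on $\mathbb Z_3$ and independent of
$(X,E)$, and put $Y_2=E-Y_1$. Each $Y_i$ alone is independent of $(X,E)$, so
$I(X;Y_i)=0$.

Split the channel uses into two equal blocks. In block $i$, Alice and Bob-$i$ run
Protocol~1 with fresh randomness. After its first step, Bob-$\ol i$ publishes his
outputs for that block, and Alice repeats them in $\bC_i$. Bob-$i$ adds them to
his own outputs and obtains those of BEC$(\frac12)$. By Lemma~\ref{lem:bec}, both
links attain rate $\frac14$ with vanishing error.

The two blocks are independent. In block $i$, the published outputs are
independent of the run of Protocol~1. Apart from them, Alice and Bob-$i$ hold
their views of that run, and Bob-$\ol i$ holds its transcript. Each mutual
information in \eqref{eq:alice}--\eqref{eq:extra} is therefore a sum of one term
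per block. These terms vanish by (ii) for \eqref{eq:alice}, by (i) for
\eqref{eq:bob}, and by (ii) and (iii) for \eqref{eq:extra}. \qed

\section{Proof of Theorem~\ref{thm:bec}}\label{app:rect}
\emph{Converse.} Since $W=W_1W_2$, formula \eqref{eq:prod} shows that $V_1$ and
$V_2$ are independent given $U$. Thus $I(Z_1;U,V_2)=I(Z_1;U)\le\eps$. Let Alice
play the part of Bob-2 herself, drawing his choice, randomness and erasure
pattern privately. (If Bob-1 is taken to see only $\bC_1$, she also keeps $\bC_2$
private.) The result is a one-receiver protocol over BEC$(p_1)$ with views
$(U,V_2)$ and $V_1$, and it is $\eps$-secure. Proposition~\ref{prop:one}, with
$G$ constant and with $G=X$, bounds the rate by
\[
I(X;Y_1)=(1-p_1)H(X)\le1-p_1\quad\text{and}\quad H(X|Y_1)=p_1H(X)\le p_1.
\]
The argument for $R_2$ is symmetric.

\smallskip\noindent
\emph{Achievability.} Alice sends one uniform sequence $X^n$ and completes
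Protocol~1 with each receiver on that same sequence. By Lemma~\ref{lem:bec}, the
error probability vanishes. The erasure patterns are independent, so, as in
\ref{app:bec}, the two announcements, $Z_1$, $Z_2$, the four strings and $X^n$
are mutually independent. Hence $I(Z_1,Z_2;U)=0$.

Beyond his own run, Bob-$i$ sees at most the other announcement and the other two
ciphertexts. These ciphertexts are masked by the uniform strings $M_{\ol i0}$ and
$M_{\ol i1}$, which occur nowhere else. The additional data are therefore
independent of his entire run, and (ii) gives $I(M_{i\ol Z_i};V_i)=0$. \qed

\end{document}
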